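# Commutator Scaling for an Accelerated Douglas Rachford Splitting Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the sum of two convex functions with $\sigma$-Lipschitz gradients, using their gradients and their proximal maps at freely chosen step sizes. Suppose that, at almost every point, the commutator of the two Hessians has norm at most $\delta^2$. Starting within distance $R$ of a minimizer, a method built from modified Douglas Rachford steps reaches objective accuracy $\varepsilon$ with

$$O\Big(\big(1+\sqrt{\delta R^2/\varepsilon}\,\big)\log^3(2+\sigma R^2/\varepsilon)\Big)$$

evaluations. Thus $\delta$ replaces the Lipschitz constant in Nesterov's rate, and $\sigma$ remains only inside a logarithm. The functions need not be quadratic. For $\delta\le\sigma$ and large dimension, no deterministic method can improve the order of the square root term.

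For quadratic functions whose sum is $\mu$-strongly convex, we also settle the logarithms. If $\mu,\delta\le\sigma$, the dimension-free deterministic complexity of reducing the objective error by a factor $\varepsilon\le1/16$ is

$$\Theta\Big(\big(\sqrt{\delta/\mu}+\log(2\sigma/\mu)\big)\log(1/\varepsilon)\Big).$$

## 1 Introduction

Splitting methods solve a large problem by working on one simple term at a time. Our subject is the case of two terms.

**Problem 1.** *Minimize $F(\lambda)=H(\lambda)+G(\lambda)$ over $\lambda\in\mathbb R^N$, with $H$ and $G$ convex.*

Except in Section 6, we impose the following condition.

**Assumption 1.** *The gradients $\nabla H$ and $\nabla G$ are Lipschitz, and a common upper bound $\sigma$ on their constants $\sigma_H,\sigma_G$ is known.*

The manuscript [1] accelerates Douglas Rachford splitting (DRS) in this setting. It obtains an error of order $1/(\tau k^2)$ for step sizes with $\tau^3\le1/(\sigma_H\sigma_G^2)$, and it proposes backtracking as a way around the Lipschitz constants. The step restriction is needed only because the two terms are treated separately: an exact proximal step on $F$ could have any length. We therefore ask which property of the *pair* $(H,G)$ limits acceleration.

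By Rademacher's theorem the Hessians exist almost everywhere. Let $\delta\ge0$ satisfy

$$\big\|\nabla^2G(\lambda)\nabla^2H(\lambda)-\nabla^2H(\lambda)\nabla^2G(\lambda)\big\|\le\delta^2\quad\text{for almost every }\lambda.\tag{1}$$

Both Hessians are evaluated at the same point. We assume nothing about Hessians at different points, and nothing about third derivatives. One can always take $\delta^2=\sigma_G\sigma_H/2$, but $\delta$ can be zero when both Lipschitz constants are large.

We prove the following.

- Under Assumption 1 and (1), the rate $\delta R^2/k^2$ is attainable up to logarithmic factors (Theorem 2 and Corollary 1). With backtracking, $\delta$ need not be known.
- The bound extends to Lipschitz, non-differentiable functions whose proximal maps satisfy the corresponding commutator condition (Theorem 3).
- For strongly convex quadratic problems, the costs of $\delta$ and $\sigma$ add rather than multiply (Theorem 4).
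- For deterministic methods in high dimension, the quadratic bound is optimal up to a constant, and the smooth convex bound is optimal up to its logarithmic factor (Theorem 5).

### 1.1 Terminology and Notation

Norms are Euclidean for vectors and spectral for matrices. We write $[X,Y]=XY-YX=\operatorname{ad}_XY$, and a scalar added to a matrix denotes a multiple of the identity. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. A minimizer of $F$ is denoted by $\lambda^\star$.

The proximal map of $G$ is

$$J_{\tau G}(v)=\arg\min_\lambda\ \tau G(\lambda)+\tfrac12\|\lambda-v\|^2.$$

A *query* selects one of the two functions and a point. It returns the function value together with either the gradient or the proximal point for a chosen $\tau>0$. The cost of a method is its number of queries.

We also use commutators of higher order $\nu\ge1$:

$$\delta_\nu=\operatorname*{ess\,sup}_\lambda\big\|\operatorname{ad}^\nu_{\nabla^2F(\lambda)}\nabla^2G(\lambda)\big\|^{1/(\nu+1)}.\tag{2}$$

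Condition (1) says that $\delta_1\le\delta$.

### 1.2 Splitting Methods

In the form used in [1], one step of DRS [2, 3] is

$$\lambda^{1/2}=J_{\tau H}(\lambda^--\tau u),\qquad\lambda^+=J_{\tau G}(\lambda^{1/2}+\tau u),\qquad u=\nabla G(\lambda^-).\tag{3}$$

We keep the two proximal steps but hold $u$ fixed over many iterations. It is convenient to begin with the $G$ half. We also replace $H$ by a function $K=H+\frac a2\|\cdot-c\|^2$ with $a>0$. Completing the square shows that $J_{\tau K}$ costs one query to $H$.

**Algorithm 1** `FrozenStep`$(y)$

**Require:** $\tau$, $u$, $K$

1. $x=J_{\tau G}(y+\tau u)$
2. $y^+=J_{\tau K}(x-\tau u)$
3. **return** $y^+$

### 1.3 Optimality Conditions and Residuals

Define

$$G_{\tau,u}(y)=\min_x\ G(x)+\langle u,y-x\rangle+\frac1{2\tau}\|y-x\|^2.$$

Up to a constant this is a translated Moreau envelope, so it is convex with a $1/\tau$-Lipschitz gradient. The minimum is attained at the point $x$ of Algorithm 1, and

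$$\nabla G_{\tau,u}(y)=\nabla G(x)=u+\frac{y-x}{\tau}.\tag{4}$$

Hence, for *every* $\tau>0$, Algorithm 1 is a proximal gradient step for $\phi=G_{\tau,u}+K$.

Let $x^+=J_{\tau G}(y^++\tau u)$. Equation (4) and the optimality condition for $y^+$ give $\nabla\phi(y^+)=(x-x^+)/\tau$. Proximal maps are nonexpansive, and the step fixes the minimizer $y^\circ$ of $\phi$. Therefore

$$\|\nabla\phi(y^+)\|\le\frac{\|y-y^+\|}{\tau}\le\frac{2\|y-y^\circ\|}{\tau}.\tag{5}$$

## 2 Optimal Splitting Methods

### 2.1 Nesterov Acceleration and FISTA

FISTA adds Nesterov's momentum [4] to proximal gradient steps. Let $\phi$ be a sum of two convex functions, where the one handled by gradient steps has a $1/\tau$-Lipschitz gradient. After $k$ steps of size $\tau$,

$$\phi(y_k)-\phi(y^\circ)\le\frac{2\|y_0-y^\circ\|^2}{\tau(k+1)^2}\tag{6}$$

for any minimizer $y^\circ$ [5, Theorem 4.4]. For Problem 1 this gives the rate $\min\{\sigma_G,\sigma_H\}R^2/k^2$. If only smoothness is assumed, access to both proximal maps does not improve this order [6].

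### 2.2 Fast Proximal Point Methods

Güler [7] accelerated the proximal point method. Monteiro and Svaiter [8] showed that its subproblems need only be solved to a relative tolerance. Our outer iteration is theirs, and it wraps an inner solver in the manner of Catalyst [9].

### 2.3 Fast ADMM and FDRS

Accelerated alternating methods appear in [1, 10, 11, 12]. Recent work gives sharp linear rates for variants of DRS [13, 14] and sharp objective bounds for DRS itself [15]. These guarantees are stated through the curvature of each term separately. When $\nabla G-\nabla H$ has a small Lipschitz constant, that constant can replace $\sigma$ [16, 17].

### 2.4 Alternating Direction Iterations

For commuting positive definite matrices, cycling the step size gives an iteration count logarithmic in the condition number [18, 19]. Birkhoff and Varga [20] showed how restrictive exact commutativity is, and Widlund [21] analyzed a noncommutative linear case. Our bounds connect this theory, at $\delta=0$, with Nesterov's, at $\delta\approx\sigma$.

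## 3 Preliminary Results

The first lemma says that two nearly commuting positive semidefinite matrices cannot cancel each other by much.

**Lemma 1.** *Let $A,B\succeq0$ and $S=A+B$. If $s>0$ and $\|\operatorname{ad}_S^\nu A\|\le s^{\nu+1}$ for some $\nu\ge1$, then*

$$\|A(S+s)^{-1}\|\le11,\qquad\|B(S+s)^{-1}\|\le11.$$

*Proof.* Put $T=S+s$. For $i\ge0$, let $E_i$ be the spectral projector of $T$ for the interval $[2^is,2^{i+1}s)$. Since $A\preceq T$, we have $\|A^{1/2}E_i\|^2\le2^{i+1}s$. Thus, for all $i$ and $j$,

$$\|E_iAT^{-1}E_j\|\le\frac{\|E_iAE_j\|}{2^js}\le2^{1+(i-j)/2}.$$

For $i\ge j+2$ we use the commutator instead. Every matrix $X=E_iXE_j$ satisfies

$$\|TX-XT\|\ge(2^i-2^{j+1})s\|X\|\ge2^{i-1}s\|X\|.$$

The map $\operatorname{ad}_T=\operatorname{ad}_S$ commutes with $X\mapsto E_iXE_j$. Applying the last inequality $\nu$ times gives

$$\|E_iAE_j\|\le\frac{s^{\nu+1}}{(2^{i-1}s)^\nu}\le2^{1-i}s,\qquad\text{so}\qquad\|E_iAT^{-1}E_j\|\le2^{1-(i-j)}.$$

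Blocks with the same difference $d=i-j$ act on orthogonal subspaces and have orthogonal ranges. The norm of their sum is therefore the largest of their norms. Summing over $d$,

$$\|AT^{-1}\|\le\sum_{d\le1}2^{1+d/2}+\sum_{d\ge2}2^{1-d}<11.$$

The same proof applies to $B$, because $\operatorname{ad}_SB=-\operatorname{ad}_SA$. □

We need a version of this estimate that compares distant points. Let $\beta$ be the infimum of all $s\ge0$ such that

$$\|\nabla G(x)-\nabla G(y)\|\le11\,\|\nabla F(x)-\nabla F(y)+s(x-y)\|\quad\text{for all }x,y.\tag{7}$$

Because $\nabla F$ is monotone, the right side is nondecreasing in $s$. It is also continuous in $s$, so (7) holds for every $s\ge\beta$.

Averaging the Hessians along the segment from $x$ to $y$ would not preserve (1). The next proof integrates along a segment in the space of gradients instead.

**Lemma 2.** *Under Assumption 1,*

$$\beta\le\min\Big\{\inf_{\nu\ge1}\delta_\nu,\ \sigma_G,\ \sigma_H,\ \operatorname{Lip}(\nabla G-\nabla H)\Big\}.$$

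*In particular, (1) implies $\beta\le\delta$.*

*Proof.* Fix $s>\delta_\nu$. The map $\Phi(x)=\nabla F(x)+sx$ is a bi-Lipschitz bijection of $\mathbb R^N$, so $\Psi=\nabla G\circ\Phi^{-1}$ is Lipschitz.

For almost every $x$, the Hessians $A=\nabla^2G(x)$ and $B=\nabla^2H(x)$ exist and satisfy the hypotheses of Lemma 1. At $\Phi(x)$, the derivative of $\Psi$ is then $A(A+B+s)^{-1}$. Since $\Phi$ maps null sets to null sets, $\|\Psi'\|\le11$ almost everywhere. Hence $\Psi$ is 11-Lipschitz, which is (7).

For the other three bounds, monotonicity shows that the norm on the right of (7) is at least $\|\nabla F(x)-\nabla F(y)\|$ and at least $s\|x-y\|$. This gives $\beta\le\sigma_G$ directly. The last two bounds follow from

$$\nabla G=\nabla F-\nabla H=\tfrac12\nabla F+\tfrac12(\nabla G-\nabla H).\qquad\square$$

Finally, we record what restarted FISTA achieves with Algorithm 1.

**Lemma 3.** *Let $n\ge2$ be an integer, let $K$ be $1/(n^2\tau)$-strongly convex, and let $\phi=G_{\tau,u}+K$. There is a procedure* `Reduce`*$(\phi,y)$ that makes $O(n\log n)$ queries and returns $y'$ with*

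$$\|\nabla\phi(y')\|\le\|\nabla\phi(y)\|/n.$$

*Proof.* By (6) and strong convexity, $4n$ steps of FISTA halve the distance to $y^\circ$. Perform $b=\lceil\log_2(2n^3)\rceil$ such runs, followed by one step of Algorithm 1. Initially $\|y-y^\circ\|\le n^2\tau\|\nabla\phi(y)\|$. Inequality (5) then gives $\|\nabla\phi(y')\|\le2^{1-b}n^2\|\nabla\phi(y)\|$. □

## 4 Global Convergence Bounds for a Sweep of Step Sizes

Fix $\rho>0$ and a center $\hat\lambda$. We approximate a proximal step on the whole objective, that is, the minimizer of

$$f=G+\tilde H,\qquad\tilde H=H+\frac\rho2\|\cdot-\hat\lambda\|^2.$$

The condition number of $f$ can be of order $\sigma/\rho$. We show that, when $\rho\ge\beta$, the cost depends only on its logarithm. Set

$$\ell=\lceil\log_2(2+56\sigma/\rho)\rceil,\qquad n=\lceil72\sqrt\ell\,\rceil,\qquad\tau_j=2^{-j}/\rho.\tag{8}$$

**Algorithm 2** `Sweep`$(\lambda)$

**Require:** $\rho$, $\hat\lambda$

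1. $u=\nabla G(\lambda)$; write $f_j=G_{\tau_j,u}+\tilde H$
2. $y_0=$ `Reduce`$(f_0,\lambda)$
3. **for** $j=1,\dots,\ell$ **do**
4. $\quad y_j=$ `Reduce`$\big(f_j+\frac1{2n^2\tau_j}\|\cdot-y_{j-1}\|^2,\ y_{j-1}\big)$
5. **end for**
6. **return** $y_\ell$

Every call meets the strong convexity requirement of Lemma 3. A sweep therefore costs $O(\ell^{3/2}\log\ell)$ queries, which is $O(\ell^2)$.

For a point $y$ and a step size $\tau$, define

$$x=J_{\tau G}(y+\tau u),\qquad w=\nabla G(x)-u=\frac{y-x}\tau,\qquad p=\nabla G(x)+\nabla\tilde H(y).\tag{9}$$

By (4), $p$ is the gradient of $G_{\tau,u}+\tilde H$ at $y$. The vector $w$ measures how far the frozen gradient is out of date. The next bound on it is uniform in $\tau$.

**Lemma 4.** *Suppose that $\rho\ge\beta$ and $u=\nabla G(\lambda)$. For all $y$ and $\tau>0$,*

$$\|w\|\le11\,\|p-\nabla f(\lambda)\|.$$

*Proof.* Since $f$ is strongly convex, there is a point $z$ with $\nabla f(z)=p$. Put

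$$d=\nabla G(x)-\nabla G(z)=\nabla\tilde H(z)-\nabla\tilde H(y).$$

Monotonicity gives $\langle d,x-z\rangle\ge0$ and $\langle d,z-y\rangle\ge0$. Adding these yields $\langle d,w\rangle\le0$. As $d=w-(\nabla G(z)-\nabla G(\lambda))$, we obtain

$$\|w\|\le\|\nabla G(z)-\nabla G(\lambda)\|.$$

Now apply (7) with $s=\rho$. □

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho\ge\beta$. For every $\lambda$, the output of Algorithm 2 satisfies*

$$\|\nabla f(y_\ell)\|\le\tfrac12\|\nabla f(\lambda)\|.$$

*Proof.* Put $r=\|\nabla f(\lambda)\|$, and let $x_j,w_j,p_j$ be the vectors (9) for the pair $(y_j,\tau_j)$. We prove by induction that

$$\|p_j\|^2\le(1+323j)\,r^2/n^2,\qquad0\le j\le\ell.\tag{10}$$

By the choice of $n$ and Lemma 4, inequality (10) implies

$$\|p_j\|\le r/4,\qquad\|w_j\|\le14r.\tag{11}$$

Since $J_{\tau G}(\lambda+\tau u)=\lambda$, we have $\nabla f_0(\lambda)=\nabla f(\lambda)$. Lemma 3 gives (10) for $j=0$. Now let $j\ge1$, and assume (10) at $j-1$.

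We first bound the residual at the start of the $j$th call. Let $x',w'$ be the vectors (9) for $(y_{j-1},\tau_j)$. Then $x'-x_{j-1}=\tau_j(2w_{j-1}-w')$, and monotonicity of $\nabla G$ gives

$$\langle w'-w_{j-1},\,2w_{j-1}-w'\rangle\ge0.$$

It follows that $\|w'-w_{j-1}\|\le\|w_{j-1}\|$. By (11), the vector $\nabla f_j(y_{j-1})=p_{j-1}+w'-w_{j-1}$ has norm at most $15r$. The quadratic added in Line 4 has zero gradient at $y_{j-1}$, so Lemma 3 shows that

$$e_j:=p_j+\frac{y_j-y_{j-1}}{n^2\tau_j}\quad\text{satisfies}\quad\|e_j\|\le\frac{15r}n.\tag{12}$$

Next, write $\Delta$ for the difference between indices $j$ and $j-1$. By (9), $\Delta x=\Delta y-\tau_j(\Delta w-w_{j-1})$. Monotonicity of $\nabla G$ and $\nabla\tilde H$ gives $\langle\Delta w,\Delta x\rangle+\langle\Delta p-\Delta w,\Delta y\rangle\ge0$. Hence

$$\langle\Delta p,\Delta y\rangle\ge\tau_j\langle\Delta w,\Delta w-w_{j-1}\rangle\ge-\frac{\tau_j}4\|w_{j-1}\|^2.$$

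Substituting $\Delta y=n^2\tau_j(e_j-p_j)$ produces

$$\frac{\|w_{j-1}\|^2}{2n^2}\ge2\langle\Delta p,p_j-e_j\rangle=\|p_j\|^2-\|p_{j-1}\|^2+\|\Delta p-e_j\|^2-\|e_j\|^2.$$

With (11) and (12), this gives $\|p_j\|^2\le\|p_{j-1}\|^2+(98+225)r^2/n^2$ and completes the induction.

At the last level $\sigma\tau_\ell\le1/56$. Therefore

$$\|\nabla f(y_\ell)\|\le\|p_\ell\|+\sigma\|y_\ell-x_\ell\|\le\frac r4+14\sigma\tau_\ell r\le\frac r2.\qquad\square$$

## 5 Fast Splitting with Backtracking

We now accelerate these approximate proximal steps. A step from $\hat\lambda$ to $\lambda^+$ is accepted when

$$\|\nabla F(\lambda^+)+\rho(\lambda^+-\hat\lambda)\|\le\rho\|\lambda^+-\hat\lambda\|.\tag{13}$$

This test involves no Hessians and no knowledge of $\delta$ or $\beta$.

**Algorithm 3** Fast Splitting with Backtracking

**Require:** $\lambda_0=z_0\in\mathbb R^N$, $\alpha_0=0$, $\rho=\rho_0>0$

1. **for** $k=0,1,2,\dots$ **do**
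2. $\quad$ let $a>0$ solve $\rho a^2=\alpha_k+a$
3. $\quad\hat\lambda=(\alpha_k\lambda_k+az_k)/(\alpha_k+a)$
4. $\quad$ obtain $\lambda^+$ by $\ell$ successive sweeps started at $\hat\lambda$, with $\ell$ as in (8)
5. $\quad$ **if** (13) fails, double $\rho$ and return to Line 2
6. $\quad\lambda_{k+1}=\lambda^+$, $\ \alpha_{k+1}=\alpha_k+a$, $\ z_{k+1}=z_k-a\nabla F(\lambda^+)$
7. **end for**

**Lemma 5.** *If $\rho\ge\beta$, then the test (13) succeeds.*

*Proof.* By Theorem 1 and the Lipschitz continuity of $\nabla f$,

$$2^\ell\|\nabla f(\lambda^+)\|\le\|\nabla f(\hat\lambda)\|\le\|\nabla f(\lambda^+)\|+(2\sigma+\rho)\|\lambda^+-\hat\lambda\|.$$

Since $2^\ell-1\ge(2\sigma+\rho)/\rho$, this implies (13). □

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\bar\rho=\max\{\rho_0,2\beta\}$ and $\ell_0=\lceil\log_2(2+56\sigma/\rho_0)\rceil$. For every $\gamma\in\mathbb R^N$ and $k\ge1$, Algorithm 3 satisfies*

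$$F(\lambda_k)-F(\gamma)\le\frac{2\bar\rho\,\|\lambda_0-\gamma\|^2}{k^2}.$$

*Under (1), $\bar\rho\le\max\{\rho_0,2\delta\}$. Computing $\lambda_k$ takes $O((k+\ell_0)\ell_0^3)$ queries, and $O(k\ell_0^3)$ queries if $\rho_0\ge\beta$.*

*Proof.* By Lemma 5, a step is rejected only when $\rho<\beta$. Thus $\rho\le\bar\rho$ throughout. Since $\beta\le\sigma$, there are at most $\ell_0$ rejections in total, and there are none if $\rho_0\ge\beta$. Each trial consists of at most $\ell_0$ sweeps, which gives the query counts.

For the rate we follow [8]. Consider an accepted step, and put $g=\nabla F(\lambda_{k+1})$. Squaring (13) gives

$$\langle g,\lambda_{k+1}-\hat\lambda\rangle+\frac{\|g\|^2}{2\rho}\le0.$$

Define $\mathcal E_k=\alpha_k(F(\lambda_k)-F(\gamma))+\frac12\|z_k-\gamma\|^2$. By convexity of $F$,

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&\le\alpha_k\langle g,\lambda_{k+1}-\lambda_k\rangle+a\langle g,\lambda_{k+1}-\gamma\rangle-a\langle g,z_k-\gamma\rangle+\frac{a^2}2\|g\|^2\\&=\alpha_{k+1}\Big(\langle g,\lambda_{k+1}-\hat\lambda\rangle+\frac{\|g\|^2}{2\rho}\Big)\le0.\end{aligned}$$

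Hence $F(\lambda_k)-F(\gamma)\le\|\lambda_0-\gamma\|^2/(2\alpha_k)$. Finally,

$$\sqrt{\alpha_{k+1}}-\sqrt{\alpha_k}\ge\frac a{2\sqrt{\alpha_{k+1}}}=\frac1{2\sqrt\rho},$$

so $\alpha_k\ge k^2/(4\bar\rho)$. The bound on $\bar\rho$ under (1) is Lemma 2. □

**Corollary 1.** *Suppose that Assumption 1 and (1) hold, and that the parameters below are known.*

*(a) If $\|\lambda_0-\lambda^\star\|\le R$, put $\rho_0=\max\{\delta,\varepsilon/R^2\}$. A point with $F(\lambda)-F(\lambda^\star)\le\varepsilon$ can be found with*

$$O\Big(\big(1+\sqrt{\delta R^2/\varepsilon}\,\big)\log^3(2+\sigma/\rho_0)\Big)\ \text{ queries.}$$

*(b) If $F$ is $\mu$-strongly convex, put $\rho_0=\max\{\delta,\mu\}$. The objective error can be reduced by a factor $\varepsilon\le1/2$ with*

$$O\Big(\big(1+\sqrt{\delta/\mu}\,\big)\log^3(2+\sigma/\rho_0)\log(1/\varepsilon)\Big)\ \text{ queries.}$$

*Proof.* In both cases $\rho_0\ge\beta$ and $\bar\rho\le2\rho_0$. For (a), take $k=\lceil2R\sqrt{\rho_0/\varepsilon}\,\rceil$. For (b), use $\|\lambda_0-\lambda^\star\|^2\le2(F(\lambda_0)-F(\lambda^\star))/\mu$. Then $k=\lceil4\sqrt{\rho_0/\mu}\,\rceil$ iterations halve the error, and we restart $\lceil\log_2(1/\varepsilon)\rceil$ times. □

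Theorem 2 is stated in terms of $\beta$. Algorithm 3 therefore adapts to the smallest of all the quantities in Lemma 2, including the higher commutators, without being told which one is small.

## 6 Fast Splitting for Non-Differentiable Problems

For general Lipschitz convex terms, the number of queries grows like $1/\varepsilon$ in the worst case [6]. Smoothing does not help FISTA beat this, because it creates a gradient Lipschitz constant of order $1/\varepsilon$. In Theorem 2 such a constant costs only logarithms.

**Theorem 3.** *Let $G$ and $H$ be convex and $L$-Lipschitz on $\mathbb R^N$, and let $\|\lambda_0-\lambda^\star\|\le R$. Put $t=\varepsilon/(2L^2)$, and suppose that the Jacobians of the proximal maps satisfy*

$$\big\|[J_{tG}'(\lambda),J_{tH}'(\lambda)]\big\|\le t^2\delta^2\quad\text{for almost every }\lambda.$$

*Given $L$, $R$ and $\delta$, a point with $F(\lambda)-F(\lambda^\star)\le\varepsilon$ can be found with*

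$$O\Big(\big(1+\sqrt{\delta R^2/\varepsilon}\,\big)\log^3(2+LR/\varepsilon)\Big)$$

*proximal queries.*

*Proof.* Let $G_t$ and $H_t$ be the Moreau envelopes with parameter $t$, and let $F_t=G_t+H_t$. Then $F_t\le F\le F_t+\varepsilon/2$. The identities

$$\nabla G_t=\frac{I-J_{tG}}t,\qquad J_{\tau G_t}=I+\frac\tau{t+\tau}\big(J_{(t+\tau)G}-I\big),$$

and their counterparts for $H$, answer each query to an envelope with one proximal query. They also show that the envelopes satisfy Assumption 1 with $\sigma=1/t$, and that they satisfy (1).

Apply Theorem 2 to $F_t$ with $\gamma=\lambda^\star$, $\rho_0=\max\{\delta,\varepsilon/R^2\}$ and $k=\lceil R\sqrt{8\rho_0/\varepsilon}\,\rceil$. Then $F_t(\lambda_k)-F_t(\lambda^\star)\le\varepsilon/2$, and $\sigma/\rho_0\le2(LR/\varepsilon)^2$. □

## 7 Fast Splitting for Quadratic Problems

For $0<\mu\le\sigma$ and $0\le\delta\le\sigma$, let $\mathcal Q(\mu,\delta,\sigma)$ be the class of quadratic pairs $(G,H)$, in any dimension, whose Hessians $A$ and $B$ satisfy

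$$0\preceq A,B\preceq\sigma,\qquad S=A+B\succeq\mu,\qquad\|[A,B]\|\le\delta^2.$$

For $s>0$, put

$$W_s=s^2(s+A)^{-1}(s+B)^{-1},\qquad M_s=s^{-1}W_sW_s^T.$$

The DRS step (3) with $\tau=1/s$ is $\lambda^+=\lambda^--s^{-1}W_s\nabla F(\lambda^-)$, so $M_s$ is a symmetrized form of that step. Since $s(s+A)^{-1}v=J_{G/s}(v+\nabla G(0)/s)$, and likewise for $B$, multiplication by $M_s$ takes $O(1)$ queries. So does multiplication by $S$.

**Lemma 6.** *Let $c_0=133^{-2}$. For $s>0$ with $s\ge\delta$,*

$$c_0s^3(S+s)^{-4}\preceq M_s\preceq9s(S+s)^{-2}.$$

*Proof.* Write $T=S+s$, $P=s(s+A)^{-1}$ and $Q=s(s+B)^{-1}$. Then

$$TW_s=sQ+PBQ+[B,P]Q,\qquad[B,P]=s^{-1}P[A,B]P.$$

Each of the three terms has norm at most $s$. Thus $\|TW_s\|\le3s$, which is the upper bound.

For the lower bound, $s^2W_s^{-1}=sT+BA$ gives

$$s^2W_s^{-1}T^{-2}=sT^{-1}+(BT^{-1})(AT^{-1})+(BT^{-1})[T,A]T^{-2}.$$

By Lemma 1 this matrix has norm at most $1+121+11=133$. Hence $(W_sW_s^T)^{-1}\preceq133^2s^{-4}T^4$. Inverting gives the claim. □

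**Theorem 4.** *Given $\mu$, $\delta$ and $\sigma$, the objective error of any problem in $\mathcal Q(\mu,\delta,\sigma)$ can be reduced by a factor $\varepsilon\le1/2$ with*

$$O\Big(\big(\sqrt{\delta/\mu}+\log(2\sigma/\mu)\big)\log(1/\varepsilon)\Big)\ \text{ queries.}$$

*Proof.* We build a preconditioner that accelerates the longest step and uses each shorter step once. Put

$$s_0=\max\{\delta,\mu\},\qquad s_j=2^js_0,\qquad\eta=\mu/s_0,\qquad M=M_{s_0}.$$

Let $m$ be the first index with $s_m\ge2\sigma$.

The matrix $Z=M^{1/2}SM^{1/2}$ has the same spectrum as $S^{1/2}MS^{1/2}$. By Lemma 6, this spectrum lies in $[0,3]$. The Chebyshev residual polynomial for $[\eta,3+\eta]$ provides a polynomial $q$ of degree $O(\eta^{-1/2})$ with

$$|1-(z+\eta)q(z)|\le\tfrac12\qquad(0\le z\le3).$$

Define

$$\Pi_0=q(MS)M=M^{1/2}q(Z)M^{1/2},\qquad\Pi=\Pi_0+\sum_{j=0}^mM_{s_j}.$$

Multiplication by $\Pi$ takes $O(\sqrt{\delta/\mu}+\log(2\sigma/\mu))$ queries.

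The matrix $\Pi_0$ lies between $\frac12$ and $\frac32$ times $(S+\eta M^{-1})^{-1}$. Lemma 6 therefore gives $\psi_-(S)\preceq\Pi\preceq\psi_+(S)$, where

$$\psi_+(t)=\frac3{2t}+\sum_{j=0}^m\frac{9s_j}{(t+s_j)^2},\qquad\psi_-(t)=\frac12\Big(t+\frac{\eta(t+s_0)^4}{c_0s_0^3}\Big)^{-1}+\sum_{j=0}^m\frac{c_0s_j^3}{(t+s_j)^4}.$$

Since $\sum_j\min\{t/s_j,s_j/t\}\le4$, we have $t\psi_+(t)\le38$.

If $\mu\le t\le s_0$, the first term of $\psi_-$ is at least $\frac12(t+16\mu/c_0)^{-1}\ge c_0/(34t)$. If $s_0\le t\le2\sigma$, some $s_j$ with $j\le m$ lies in $[t,2t]$, and its term is at least $c_0/(32t)$. Thus

$$\frac{c_0}{34}\,S^{-1}\preceq\Pi\preceq38\,S^{-1}.$$

Each iteration $\lambda\leftarrow\lambda-\Pi\nabla F(\lambda)/38$ consequently reduces $\|S^{1/2}(\lambda-\lambda^\star)\|$ by an absolute factor less than one. □

## 8 Lower Complexity Bounds

We consider arbitrary deterministic methods with initial point $0$. They may choose query points and step sizes adaptively. We first reduce to queries that stay in the span of earlier answers, using the resisting oracle of [22].

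Call a point *$k$-reachable* if it lies in the span of the vectors returned by some $k$ queries, each made at a point in the span of the vectors returned before it.

**Lemma 7.** *Let $(G_0,H_0)\in\mathcal Q(\mu,\delta,\sigma)$ be defined on $\mathbb R^d$, with sum $F_0$. Suppose that every $k$-reachable point $x$ satisfies*

$$F_0(x)-\min F_0\ge\theta\,(F_0(0)-\min F_0)>0.$$

*Then every deterministic method with $k$ queries has an instance in $\mathcal Q(\mu,\delta,\sigma)$, of dimension $d+k+1$, on which its output satisfies the same inequality.*

*Proof.* For a linear isometry $U:\mathbb R^d\to\mathbb R^{d+k+1}$, set

$$G(\lambda)=G_0(U^T\lambda)+\frac\mu4\|\lambda-UU^T\lambda\|^2,$$

and define $H$ in the same way. This pair belongs to the class. Its sum has the same minimum as $F_0$ and the same value at $0$.

We choose $U$ while the method runs. Suppose that $U$ has been fixed on a subspace $V_j$, starting with $V_0=\{0\}$. When the method queries $\lambda$, we require that $U(V_j^\perp)$ be orthogonal to $\lambda$. Then $U^T\lambda$ is already determined and lies in $V_j$.

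Let $v$ be the vector returned by the corresponding query to $G_0$ or $H_0$ at $U^T\lambda$. Extend $U$ to $V_{j+1}=V_j+\mathbb Rv$, sending any new direction to a unit vector orthogonal to $UV_j$ and to all points queried so far. The method receives $Uv$ plus a known multiple of $\lambda-UU^T\lambda$. Neither this vector nor the function value depends on later choices.

Treat the output as one more query point, and complete $U$. There are at most $k+1$ such points, so the dimension suffices. For the output $\lambda$, the point $U^T\lambda$ is $k$-reachable, and $F(\lambda)\ge F_0(U^T\lambda)$. □

**Lemma 8.** *If $\delta>\mu$ and $k\ge1$, some pair satisfies the hypothesis of Lemma 7 with*

$$\theta=\Big(\frac{\sqrt\delta-\sqrt\mu}{\sqrt\delta+\sqrt\mu}\Big)^{2k}.$$

*Proof.* Let $t_0,\dots,t_k$ be the extremal points of the degree $k$ Chebyshev polynomial $C_k$ on $[\mu,\delta]$. Let $l_i$ be the values at $0$ of the Lagrange basis polynomials for these points. Their signs alternate, so

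$$\omega:=\sum_i|l_i|=|C_k(0)|\le\theta^{-1/2}.$$

Put $S=\operatorname{diag}(t_i)$, $x_i^\star=\sqrt{|l_i|/t_i}$, $b=Sx^\star$, and $F_0(x)=\frac12\langle Sx,x\rangle-\langle b,x\rangle$.

If $x\in\operatorname{span}\{b,\dots,S^{k-1}b\}$, then $x^\star-x=p(S)x^\star$ for a polynomial with $\deg p\le k$ and $p(0)=1$. Since $\sum_il_ip(t_i)=1$, the Cauchy–Schwarz inequality gives

$$\frac{F_0(x)-F_0(x^\star)}{F_0(0)-F_0(x^\star)}=\frac1\omega\sum_i|l_i|\,p(t_i)^2\ge\omega^{-2}\ge\theta.$$

It remains to split $F_0$. Orthonormalize $b,Sb,\dots,S^kb$. In this basis $S$ is tridiagonal and $b$ is supported on the first coordinate. Cholesky factorization gives $S=\sum_ic_ic_i^T$, with $c_i$ supported on coordinates $i$ and $i+1$. Set

$$G_0(x)=\tfrac12\sum_{i\text{ even}}\langle c_i,x\rangle^2-\langle b,x\rangle,\qquad H_0(x)=\tfrac12\sum_{i\text{ odd}}\langle c_i,x\rangle^2.$$

The Hessians satisfy $0\preceq A,B\preceq\delta$, so $[A,B]=[A-\delta/2,B-\delta/2]$ has norm at most $\delta^2/2$.

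Both Hessians are block diagonal, with blocks of at most two consecutive coordinates, and the first coordinate forms its own block in $A$. A query at a point supported on the first $j$ coordinates therefore returns a vector supported on the first $j+1$. Every $k$-reachable point lies in $\operatorname{span}\{b,\dots,S^{k-1}b\}$. □

The logarithmic term is forced by commuting problems.

**Lemma 9.** *Let $\Lambda=\log(2\sigma/\mu)$. For every $k\ge1$, some pair in $\mathcal Q(\mu,0,\sigma)$ satisfies the hypothesis of Lemma 7 with*

$$\theta=\tfrac14\,e^{-2\pi^2(k+1)/\Lambda}.$$

*Proof.* For a large integer $m$ and $1\le i\le m$, put

$$h=\Lambda/m,\qquad d_i=\tfrac\mu2e^{ih},\qquad v_i=\sqrt h\,d_i^{1/4},\qquad D=\operatorname{diag}(d_i).$$

On $m\times m$ matrices with the Frobenius inner product, define

$$G_0(X)=\tfrac12\langle DX,X\rangle-\langle vv^T,X\rangle,\qquad H_0(X)=\tfrac12\langle XD,X\rangle.$$

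The Hessians commute, and their spectra lie in $[\mu/2,\sigma]$.

We claim that the columns of the first $j$ answers all lie in a space

$$\{p(D)q_j(D)^{-1}v:\ \deg p<j\},$$

where $q_j$ is a polynomial of degree at most $j$ that is positive on $(0,\infty)$. Start with $q_0=1$ and the zero space. A query to $H_0$ only rescales columns, and a gradient query to $G_0$ returns $DX-vv^T$. In these cases take $q_{j+1}=q_j$. A proximal query to $G_0$ returns $(I+\tau D)^{-1}(X+\tau vv^T)$, and we take $q_{j+1}(z)=(1+\tau z)q_j(z)$. This proves the claim. Hence every $k$-reachable matrix has rank at most $k$, whatever step sizes were used.

The minimizer is $X^\star_{ij}=v_iv_j/(d_i+d_j)$. Put $\Gamma=D^{1/4}X^\star D^{1/4}$. Then

$$\Gamma_{ij}=h\,\zeta((i-j)h),\qquad\zeta(t)=\frac1{2\cosh(t/2)}.$$

Since $d_i+d_j\ge2\sqrt{d_id_j}$, every $X$ of rank at most $k$ satisfies

$$F_0(X)-F_0(X^\star)\ge\|D^{1/4}XD^{1/4}-\Gamma\|_F^2\ge\min_{\operatorname{rank}Y\le k}\|Y-\Gamma\|_F^2.\tag{14}$$

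Also, as $m\to\infty$,

$$F_0(0)-F_0(X^\star)=\frac{h^2}2\sum_{i,j}\zeta((i-j)h)\longrightarrow\frac12\int_0^\Lambda\!\!\int_0^\Lambda\zeta(s-t)\,ds\,dt\le\frac{\pi\Lambda}2.\tag{15}$$

Regard $\Gamma$ as an operator on step functions in $L^2(0,\Lambda)$. It converges in Hilbert–Schmidt norm to the operator $\mathcal K$ with kernel $\zeta(s-t)$. The Fourier transform of $\zeta$ is $\pi/\cosh(\pi\xi)\ge\pi e^{-\pi|\xi|}$. In particular $\mathcal K$ is positive, and the right side of (14) converges to $\sum_{j>k}\kappa_j^2$, where $\kappa_1\ge\kappa_2\ge\cdots$ are the eigenvalues of $\mathcal K$.

Take a unit vector $\varphi$ in the span of $\sin(\pi it/\Lambda)$, $1\le i\le j$, and extend it by zero to $\mathbb R$. Then $\|\varphi'\|\le\pi j/\Lambda$. So the mean of $|\xi|$ under the probability measure $|\hat\varphi(\xi)|^2d\xi/(2\pi)$ is at most $\pi j/\Lambda$. Jensen's inequality gives

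$$\langle\mathcal K\varphi,\varphi\rangle\ge\pi e^{-\pi^2j/\Lambda}.$$

By the min-max principle, $\kappa_j\ge\pi e^{-\pi^2j/\Lambda}$. Therefore

$$\sum_{j>k}\kappa_j^2\ge\pi^2\int_{k+1}^\infty e^{-2\pi^2t/\Lambda}\,dt=\frac\Lambda2e^{-2\pi^2(k+1)/\Lambda}.$$

Divide by (15). Since $1/\pi>1/4$, every sufficiently large $m$ gives the required pair. □

**Theorem 5.** *Consider deterministic methods, with no restriction on the dimension.*

*(a) Let $0<\delta\le\sigma$ and $k\ge1$. Every method with $k$ queries has a quadratic instance, satisfying Assumption 1 and (1), on which its output obeys*

$$F(\lambda)-F(\lambda^\star)\ge\frac{\delta\,\|\lambda_0-\lambda^\star\|^2}{72k^2}>0.$$

*(b) Let $0<\mu\le\sigma$, $0\le\delta\le\sigma$ and $0<\varepsilon\le1/16$. The least number of queries that guarantees a reduction of the objective error by the factor $\varepsilon$ on $\mathcal Q(\mu,\delta,\sigma)$ is*

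$$\Theta\Big(\big(\sqrt{\delta/\mu}+\log(2\sigma/\mu)\big)\log(1/\varepsilon)\Big).$$

*Proof.* For (a), apply Lemmas 7 and 8 with $\mu=\delta/(4k^2)$. Then $\theta=\big(\frac{2k-1}{2k+1}\big)^{2k}\ge\frac19$, and the initial error is at least $\frac\mu2\|\lambda_0-\lambda^\star\|^2$.

The upper bound in (b) is Theorem 4. Conversely, suppose that $k$ queries suffice. Necessarily $k\ge1$, so $k+1\le2k$. Lemmas 7 and 9 give

$$k\ge\frac{\log(2\sigma/\mu)\,\log(1/(4\varepsilon))}{4\pi^2}\ge\frac{\log(2\sigma/\mu)\,\log(1/\varepsilon)}{8\pi^2}.$$

This is enough when $\delta<4\mu$. When $\delta\ge4\mu$, use Lemma 8 together with $\log\frac{1+x}{1-x}\le4x$ for $0\le x\le\frac12$. It gives the further bound $k\ge\frac18\sqrt{\delta/\mu}\,\log(1/\varepsilon)$. □

## 9 Relation to Other Work

- **Accelerated splitting.** By Lemma 2, Algorithm 3 matches, up to logarithmic factors, the $1/k^2$ bounds of FISTA and of [1], and the bounds based on similarity of the two terms [16, 17]. Those bounds stay polynomial in their Lipschitz constants even when $\delta=0$. We know of no earlier complexity bound for convex minimization in terms of the commutator (1).

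- **Commutators.** They are the standard measure of splitting error for evolution equations, and we take the phrase "commutator scaling" from [23]. That theory concerns accuracy along a trajectory, whereas we count queries to reach a minimizer. Lemma 1 is in the spirit of regularity theorems for sums of operators under commutator conditions [24].

- **The sweep.** Lemma 4 resembles the estimates on Yosida approximations in [25]. Geometrically decreasing smoothing appears in [26], and increasing, recentered regularization in [27]. Bartels and Milicevic [28] combine decreasing ADMM step sizes with restarts.

- **The quadratic bounds.** The sum over scales in Theorem 4 is modeled on multilevel preconditioning [29]. Lemma 8 combines the sharpness of the Chebyshev bound [30] with the odd-even splitting of [6, 16]. The link between ADI and low rank approximation used in Lemma 9 is well known; see [31].

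- **Limitations.** For non-quadratic functions, we do not know whether the logarithmic factor in Corollary 1 can be made additive. The lower bounds concern deterministic methods. Our cost model charges equally for all step sizes, so it ignores any cost of refactoring a matrix. The absolute constants are large, and we report no experiments.

## 10 Examples

**Images with varying weights.** Let $\lambda$ be an image on a periodic $m\times m$ grid. Take

$$G(\lambda)=\tfrac12\langle a*\lambda,\lambda\rangle,\qquad H(\lambda)=\tfrac12\sum_iw_i(\lambda_i-b_i)^2,$$

where $a$ is a fixed, finitely supported, positive semidefinite kernel. Suppose that the weights are nonnegative and satisfy $|w_i-w_j|\le|i-j|/m$ in the periodic distance. One proximal map is computed by the FFT and the other pixel by pixel, at any step size.

The commutator has entries $a_{i-j}(w_j-w_i)$. Its row and column sums show that (1) holds with

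$$\delta^2=m^{-1}\sum_d|d|\,|a_d|.$$

Thus $\delta=O(m^{-1/2})$, although both Lipschitz constants can be of order one. If $F$ is $\mu$-strongly convex, Theorem 4 replaces the usual factor $\mu^{-1/2}$ by $m^{-1/4}\mu^{-1/2}+\log(2+1/\mu)$.

**Functions of matrices.** On symmetric matrices, let $G_0(X)=\operatorname{tr}g(X)$ and $H_0(X)=\operatorname{tr}h(X)$, where $g$ and $h$ are convex $C^2$ functions with bounded second derivatives. In an eigenbasis of $X$, the two Hessians act by entrywise multiplication with divided differences of $g'$ and $h'$. They commute at each point, so $\delta=0$. Hessians at different points generally do not commute.

For commuting Hessians, the constant 11 in Lemma 1 and in the proof of Lemma 2 can be replaced by 1, for every $s>0$. Now form $G$ and $H$ by adding to $G_0$ and $H_0$ arbitrary convex functions with $L$-Lipschitz gradients. Then

$$\|\nabla G(X)-\nabla G(Y)\|_F\le\|\nabla F(X)-\nabla F(Y)\|_F+3L\|X-Y\|_F,$$

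so $\beta\le L$. The query bound of Theorem 2 depends on the curvature of $g$ and $h$ only through logarithms.
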